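\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\ATT}{\mathrm{ATT}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\textbf{A short proof of identification for\\
difference-in-differences with ``bad controls''}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper gives a short proof of the main identification theorem of
Caetano, Callaway, Payne, and Sant'Anna (2026). Their theorem recovers the
average treatment effect on the treated from two nested regressions when
parallel trends is conditional on a covariate that responds to treatment. I read
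their covariate unconfoundedness assumption as a restriction on the propensity
score: the odds of treatment depend on pre-treatment variables alone. The error
in their formula is then the inner product of those odds with a regression
residual, which is zero. The argument needs no lemmas, never factors the
distribution of the covariate path, and covers two periods and staggered
adoption together, with no added assumptions.
\end{abstract}

\section{Introduction}

This paper concerns difference-in-differences designs in which (i) trends are
parallel given the path that a covariate would follow without treatment, and
(ii) treatment can move the covariate off that path. Such a covariate is called
a ``bad control.'' Occupation in a study of job loss is an example. One would
like to compare workers who would have held the same occupations had nobody been
displaced, but those occupations are missing for the displaced workers.

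Caetano, Callaway, Payne, and Sant'Anna (2026), hereafter CCPS, show that an
unconfoundedness assumption for the covariate resolves this problem. Among
untreated units, regress the change in the outcome on the covariate path, and
then regress the fitted value on pre-treatment variables. The mean of the second
fit among treated units is their counterfactual trend. The general form of this
result, for staggered adoption, is their Theorem~3. Their Theorem~2 is its
two-period form, and their Theorem~1 is the two-period case in which the
regressions collapse into one.

CCPS prove the three statements separately, each time by recovering the
conditional distribution of the missing covariates in the treated group. Their
Theorem~3 rests on two lemmas. The first expresses the effect through an
infeasible regression. The second shows that the future covariate path has the
same conditional distribution in every group. For its proof, the reader is sent
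to a third lemma, which factors such a distribution into one-period transitions,
removes the group from each factor, and reassembles the product.

I work instead with the conditional probability of the group given the
covariates. By assumption, this probability does not change when the next
untreated covariate is revealed, so it does not change when all of them are. The
weight that converts untreated averages into treated averages is therefore a
function of pre-treatment variables. These are the regressors in the second
regression, so the weight is orthogonal to its residual. That proves the
theorem, for any number of periods.

Section~\ref{sec:setup} lists the assumptions. Section~\ref{sec:id} states the
theorem and its two-period cases, and Section~\ref{sec:staggered} derives the
staggered statement of CCPS. Section~\ref{sec:conclusion} sums up. All proofs
are in Appendix~\ref{app:proofs}.

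\subsubsection*{Related Literature}

The estimand and the identification strategy belong to CCPS, who build on
Caetano, Callaway, Payne, and Sant'Anna Rodrigues (2022). The closest antecedent
of the proof is also in CCPS: the odds-weighted residual used below is a
correction term in the two-period doubly robust score of their Proposition~5.
They introduce that score for estimation, after establishing identification. (Its
proof is in their Supplementary Appendix, which I have not consulted.) My
observation is that this one term already proves identification, including under
staggered adoption.

The tools are classical. Weighting by propensity odds in
difference-in-differences is due to Abadie (2005), and is developed by Sant'Anna
and Zhao (2020) and Callaway and Sant'Anna (2021). That the propensity score is
all one needs to adjust for is the insight of Rosenbaum and Rubin (1983).
Deleting conditioning variables one at a time is the usual proof of the
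contraction property of conditional independence (Dawid 1979). Athey, Chetty,
Imbens, and Kang (2019) similarly relate regression and weighting formulas for
surrogate outcomes.

Other recent work on time-varying covariates uses different assumptions. Deng
and Kang (2026) treat staggered adoption with covariates that do not respond to
treatment. Ban, Chen, and K\'edagni (2026) identify direct effects in a model
where covariate unconfoundedness can fail.

\section{Setup}\label{sec:setup}

This section gives one set of assumptions that covers both the two-period and
the staggered settings of CCPS.

\subsubsection*{Notation}

There are periods $1,\ldots,T$. A unit is first treated in period
$G\in\{2,\ldots,T,\infty\}$ and stays treated, with $G=\infty$ meaning never. In
period $s$ it has outcome $Y_s$ and bad control $X_s$. Their untreated potential
values are $Y_s(0)$ and $X_s(0)$, and $Y_s(g)$ is the outcome if treatment starts
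in period $g$. Write $\X_{a:b}=(X_a,\ldots,X_b)$. The vectors $Z$ and $W$ contain
further covariates. The distribution of $(Y_1,\ldots,Y_T,\X_{1:T},W,Z,G)$ is taken
as known, which is the only role of the random sampling assumptions in the
identification results of CCPS. As there, outcomes are integrable and statements
about conditional expectations hold almost surely.

Fix $2\le g\le t\le T$. The target is
\[
  \ATT(g,t):=\E[Y_t(g)-Y_t(0)\mid G=g].
\]
Define
\begin{align*}
  U&:=Y_t(0)-Y_{g-1}(0), & S&:=(\X_{1:T}(0),Z),\\
  H_s&:=(\X_{1:s}(0),W,Z), & V&:=H_{g-1}.
\end{align*}
Thus $U$ is the untreated trend, $S$ holds the variables that make trends
parallel, $H_s$ is the untreated history through period $s$, and $V$ is the
pre-treatment history. Both $S$ and $V$ are part of $H_T$, but neither need
contain the other.

\begin{assumption}[No Anticipation]\label{a:obs}
If $s<G$, then $Y_s=Y_s(0)$ and $X_s=X_s(0)$. If $s\ge G$, then $Y_s=Y_s(G)$.
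\end{assumption}

\begin{assumption}[Conditional Parallel Trends]\label{a:pt}
$\E[U\mid S,G=g]=\E[U\mid S,G=\infty]$.
\end{assumption}

\begin{assumption}[Covariate Unconfoundedness]\label{a:cu}
$X_s(0)\indep G\mid H_{s-1}$ for $s=g,\ldots,T$.
\end{assumption}

\begin{assumption}[Overlap]\label{a:ov}
$\P(G=g)>0$ and $\P(G=\infty\mid V)>0$.
\end{assumption}

Assumption~\ref{a:obs} makes $U$ and $S$ observable for never-treated units, and
$V$ observable for those units and for group $g$. Assumption~\ref{a:pt} means
that one function of $S$ is a version of the regression of $U$ on $S$ in both
groups. It does not condition on $W$. Since $H_s$ consists of $H_{s-1}$ and
$X_s(0)$, Assumption~\ref{a:cu} is the statement that
$\P(G=k\mid H_s)=\P(G=k\mid H_{s-1})$ for every $k$. Assumption~\ref{a:ov}
involves only pre-treatment variables and requires no uniform lower bound.

\section{Identification with Bad Controls}\label{sec:id}

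The estimand is built from two regressions among never-treated units,
\[
  m_0(S):=\E[U\mid S,G=\infty],
  \qquad
  \nu_0(V):=\E[m_0(S)\mid V,G=\infty].
\]
Under Assumption~\ref{a:obs}, both use only observed variables.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:obs}--\ref{a:ov}, for any versions of $m_0$ and $\nu_0$,
\[
  \ATT(g,t)=\E[Y_t-Y_{g-1}\mid G=g]-\E[\nu_0(V)\mid G=g].
\]
\end{theorem}

Appendix~\ref{app:proofs} contains the proof, which can be described in terms of
job loss. By parallel trends, $m_0(S)$ would be a valid forecast of a displaced
worker's earnings growth without displacement, if the missing occupations were
known. Using $\nu_0(V)$ instead introduces the error $m_0(S)-\nu_0(V)$. Among
workers who are never displaced, this error averages to zero under any weights
that depend only on $V$. One such choice of weights reproduces averages over
displaced workers.

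With $T=2$, write $D=\mathbf{1}\{G=2\}$, $\Delta Y=Y_2-Y_1$, and
$\ATT=\ATT(2,2)$, where $\P(D=1)>0$. Parts (i) and (ii) below are Theorems~2
and~1 of CCPS, respectively.

\begin{corollary}\label{cor:two}
Let $T=2$. Suppose that Assumptions~\ref{a:obs} and~\ref{a:pt} hold.
\begin{itemize}
\item[(i)] If $X_2(0)\indep D\mid X_1,W,Z$ and $\P(D=1\mid X_1,W,Z)<1$, then
\[
  \ATT=\E[\Delta Y\mid D=1]
  -\E\Big[\E\big[m_0(X_1,X_2,Z)\bigm|X_1,W,Z,D=0\big]\Bigm|D=1\Big].
\]
\item[(ii)] If $X_2(0)\indep D\mid X_1,Z$ and $\P(D=1\mid X_2(0),X_1,Z)<1$, then
\[
  \ATT=\E[\Delta Y\mid D=1]-\E\big[\E[\Delta Y\mid X_1,Z,D=0]\bigm|D=1\big].
\]
\end{itemize}
\end{corollary}

\section{Staggered Treatment Adoption}\label{sec:staggered}

For many periods, CCPS impose six assumptions. The first three (staggered
adoption, no anticipation, and random sampling) give the framework of
Section~\ref{sec:setup} and Assumption~\ref{a:obs}. The other three, under their
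labels, are as follows.
\begin{description}
\item[MP-4.] For every group $k$ and every $s\ge2$,
\[
  \E[Y_s(0)-Y_{s-1}(0)\mid S,G=k]=\E[Y_s(0)-Y_{s-1}(0)\mid S].
\]
\item[MP-5.] For every $s\ge2$,
$X_s(0)\indep\big(G,\X_{1:s-2}(0)\big)\mid\big(X_{s-1}(0),W,Z\big)$.
\item[MP-6.] For some $\epsilon>0$, each treated group has probability greater
than $\epsilon$, and $\P(G=\infty\mid H_T)>\epsilon$.
\end{description}
These imply Assumptions~\ref{a:pt}, \ref{a:cu}, and~\ref{a:ov}, in that order.
The result is Theorem~3 of CCPS.

\begin{corollary}\label{cor:mp}
Under Assumption~\ref{a:obs} and MP-4 to MP-6, for every treated group $g$ and
every $t\ge g$,
\begin{align*}
  \ATT(g,t)&=\E[Y_t-Y_{g-1}\mid G=g]\\
  &\quad-\E\Big[\E\big[\E[Y_t-Y_{g-1}\mid\X_{1:T},Z,G=\infty]
  \bigm|\X_{1:g-1},W,Z,G=\infty\big]\Bigm|G=g\Big].
\end{align*}
\end{corollary}

\subsection{Additional Remarks}

\begin{remark}[Comparison of the Proofs]
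For two periods alone, the argument of CCPS is already a short chain of iterated
expectations, and the saving here is small. The gain is in the general theorem,
which now costs no more than the two-period case. The single line
\eqref{e:score} replaces the factorization behind their Lemma~2, and
\eqref{e:weight}--\eqref{e:zero} replace the nested conditional expectations in
their Lemma~1 and in the proofs of their three theorems. There is also no need
for a separate check that a regression fitted to untreated units can be evaluated
on treated units, because \eqref{e:zero} holds for every version of $\nu_0$.
\end{remark}

\begin{remark}[Fewer Regressors in the Second Step]
The orthogonality in \eqref{e:zero} requires only that the odds be a function of
the second-step regressors. Hence $V$ can be replaced, in the definition of
$\nu_0$, by any function of $V$ that determines the odds. Under MP-5, the chain
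\eqref{e:score} continues down to $H_1$. In Corollary~\ref{cor:mp}, one may
therefore replace $\X_{1:g-1}$ by $X_1$ for every group.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under covariate unconfoundedness, the odds of treatment given the whole untreated
covariate path are a function of pre-treatment variables. The nested regression
formula of CCPS follows because a regression residual is orthogonal to functions
of the regressors. The same proof applies with two periods and with staggered
adoption.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}%
\setlength{\itemsep}{1pt}}
\item Abadie, A. (2005). ``Semiparametric difference-in-differences
estimators.'' \emph{Review of Economic Studies} 72, 1--19.
\item Athey, S., R. Chetty, G. W. Imbens, and H. Kang (2019). ``The surrogate
index: Combining short-term proxies to estimate long-term treatment effects more
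rapidly and precisely.'' NBER Working Paper 26463.
\item Ban, K., Z. Chen, and D. K\'edagni (2026). ``Difference-in-differences
models in the presence of time-varying mediators and lagged outcomes.''
arXiv:2608.18375.
\item Caetano, C., B. Callaway, S. Payne, and H. Sant'Anna (2026).
``Difference-in-differences with `bad controls'.'' arXiv:2608.03881.
\item Caetano, C., B. Callaway, S. Payne, and H. Sant'Anna Rodrigues (2022).
``Difference in differences with time-varying covariates.'' arXiv:2202.02903v1.
\item Callaway, B., and P. H. C. Sant'Anna (2021). ``Difference-in-differences
with multiple time periods.'' \emph{Journal of Econometrics} 225, 200--230.
\item Dawid, A. P. (1979). ``Conditional independence in statistical theory.''
\emph{Journal of the Royal Statistical Society, Series B} 41, 1--31.
\item Deng, Y., and L. Kang (2026). ``Doubly robust estimation of treatment
effects in staggered difference-in-differences with time-varying covariates.''
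arXiv:2603.04080.
\item Rosenbaum, P. R., and D. B. Rubin (1983). ``The central role of the
propensity score in observational studies for causal effects.''
\emph{Biometrika} 70, 41--55.
\item Sant'Anna, P. H. C., and J. Zhao (2020). ``Doubly robust
difference-in-differences estimators.'' \emph{Journal of Econometrics} 219,
101--122.
\end{list}}

\appendix
\numberwithin{equation}{section}

\section{Identification Proofs}\label{app:proofs}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Let $A=\mathbf{1}\{G=g\}$ and $C=\mathbf{1}\{G=\infty\}$. By
Assumption~\ref{a:cu}, for every $k$,
\begin{equation}\label{e:score}
  \P(G=k\mid H_T)=\P(G=k\mid H_{T-1})=\cdots=\P(G=k\mid V).
\end{equation}
So the odds $w:=\E[A\mid H_T]/\E[C\mid H_T]$ are a function of $V$, with positive
denominator by Assumption~\ref{a:ov}. Since $A$ and $Cw$ have the same conditional
mean given $H_T$,
\begin{equation}\label{e:weight}
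  \E[AF]=\E[CwF]
\end{equation}
for every function $F$ of $H_T$ that is nonnegative or has $\E[A|F|]<\infty$.

Write $m=m_0(S)$ and $\nu=\nu_0(V)$. Take $m_0$ to be the common version in
Assumption~\ref{a:pt}, which does not change the set of versions of $\nu_0$. Then
\begin{equation}\label{e:zero}
  \E[A(U-\nu)]=\E[A(m-\nu)]=\E[Cw(m-\nu)]=0,
\end{equation}
where the first step is Assumption~\ref{a:pt}, the second is \eqref{e:weight},
and the third uses that $w$ is a function of $V$ and
$\E[m-\nu\mid V,G=\infty]=0$. All terms are integrable, because \eqref{e:weight}
and the conditional Jensen inequality give
\[
  \E[A|\nu|]=\E[Cw|\nu|]\le\E[Cw|m|]=\E[A|m|]\le\E[A|U|]<\infty.
\]
Thus $\E[U\mid G=g]=\E[\nu\mid G=g]$. This is the claim, since
$Y_t(g)-Y_t(0)=Y_t-Y_{g-1}-U$ on $\{G=g\}$ by Assumption~\ref{a:obs}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:two}}]
Part (i) is Theorem~\ref{thm:main} with $g=t=T=2$. For part (ii), take $W$
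constant. Averaging $\P(D=1\mid S)<1$ given $V=(X_1,Z)$ yields $\P(D=1\mid V)<1$,
so part (i) applies. Since $V$ is now part of $S$, iterated expectations give
$\nu_0(V)=\E[\Delta Y\mid X_1,Z,D=0]$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:mp}}]
Summing MP-4 over $s=g,\ldots,t$, for $k=g$ and for $k=\infty$, gives
Assumption~\ref{a:pt}. By MP-5, the distribution of $X_s(0)$ given $(G,H_{s-1})$
depends only on $(X_{s-1}(0),W,Z)$, which is part of $H_{s-1}$. This gives
Assumption~\ref{a:cu}. Averaging MP-6 given $V$ gives Assumption~\ref{a:ov}. The
stated formula is Theorem~\ref{thm:main} written in observed variables.
\end{proof}

\end{document}
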